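# A KNUTH–YAO THEOREM FOR REAL ARITHMETIC, WITH APPLICATIONS TO PERPETUITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider algorithms that generate a real random variable exactly from uniform random numbers by arithmetic operations, square roots and comparisons, all at unit cost. An algorithm is a computation tree, possibly infinite, with arbitrary real constants. Truncation to an integer is not an operation. For every distribution on the line, we show that the best possible expected time equals the entropy of its dyadic decomposition, up to universal additive and multiplicative constants. A weaker lower bound holds when exponentials, logarithms and trigonometric functions of bounded arguments are allowed as well. For the Vervaat perpetuity with parameter $\beta$, the best expected arithmetic time is of order $\log(2+1/\beta)$.

**Keywords and phrases.** Random variate generation. Lower bounds. Computation trees. Entropy. Perpetuities. Expected time analysis.

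**2020 Mathematics Subject Classifications:** Primary 65C10. Secondary 68Q17, 14P10, 60E05.

## Introduction

A perpetuity is a sum
$$Y=1+W_1+W_1W_2+W_1W_2W_3+\cdots$$
built from independent copies of a random variable $W\ge0$ with $\mathbb EW<1$. Devroye (2001) gave an exact generator for the Vervaat family, in which $W=U^{1/\beta}$, and observed that it can be run with arithmetic and comparisons alone. His basic algorithm has infinite expected time, and his refinements make the expectation finite for $\beta>5/3$. Faster methods, and methods for other perpetuities, are due to Fill and Huber (2010), Blanchet and Sigman (2011), Cloud and Huber (2017), and Dassios, Qu and Lim (2019). These results are upper bounds. So is the bulk of the work on generation with real numbers, from the algorithms in Devroye (1986) to the loop-free generators of Greaves (2026) and Devroye (2026). We ask how small the expected time can be for a given distribution, and when it can be finite at all.

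For discrete laws generated from fair bits, Knuth and Yao (1976) showed that the optimal expected number of bits is within two of the entropy. Devroye and Gravel (2015) treat densities in that model, where the output is necessarily approximate. We know of no corresponding theorem for exact generation with real numbers, and the purpose of this paper is to prove one.

Let $X$ be a real random variable, and let $f$ be the density of the absolutely continuous part of its law. For a dyadic interval $I=[j2^k,(j+1)2^k)$, $j,k\in\mathbb Z$, let $\hat I$ be the dyadic interval of twice the length that contains $I$, and let $m(I)$ be the essential infimum of $f$ on $I$. Give the dyadic intervals and the atoms the weights
$$p(I)=|I|\,\big(m(I)-m(\hat I)\big),\qquad p(\{x\})=\mathbb P\{X=x\}.$$
If the weights sum to one, they represent the law of $X$ as a mixture of uniform laws, and we define the *dyadic entropy* by $D(X)=\sum p\log(1/p)$. Otherwise we set $D(X)=\infty$. Li and El Gamal (2018) used this decomposition in a problem of communication. Let $\mathcal T(X)$ be the infimum of the expected times of all arithmetic generators for $X$, as defined below. Our main result, theorem C1, is that for a universal $c>0$,
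$$c\,D(X)-1\ \le\ \mathcal T(X)\ \le\ D(X)+4 . \tag{1}$$

The upper bound is elementary, and is attained with one uniform random number, one multiplication, one addition, and comparisons with constants. The new part is the lower bound. It says that rejection, series, coupling from the past and all other devices, when carried out in arithmetic, improve on this simple scheme by at most a constant factor.

Counting connected components, as in Ben-Or (1983), detects atoms and gaps in the support. It says nothing about a density that stays between $1/2$ and $3/2$. The density produced along one path of a generator is an integral over level sets whose dimension may be comparable to the running time. We show that its law is a mixture, of small entropy, of laws obtained by freezing all but one of the uniform random numbers. One ingredient is the curve along which a gradient is nearly smallest on each level set. That idea comes from Kurdyka (1998) and D'Acunto and Kurdyka (2006), and is close to Yomdin's (1983) bounds for near-critical values. Another is the fast computation of gradients by Baur and Strassen (1983).

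In what follows, $\log$ is to base 2, $U$ is uniform on $[0,1]$, and $H(K)$ is the entropy of a discrete random variable $K$. The entropy of a countable mixture is that of its weights. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $c(1+b)\le1+a\le C(1+b)$. A *monotone density* is monotone on an interval and zero outside it. Total variation is taken over the whole line.

A *generator* is a rooted tree, possibly infinite. Each internal node draws a new independent uniform $[0,1]$ random number, or performs an operation, or branches on a comparison. Operands are earlier values or arbitrary real constants, and each leaf returns such an operand. With probability one, all operations must be defined and a leaf must be reached. The time $T$ is the number of internal nodes visited. A generator is *arithmetic* if its operations are $+,-,\times,/$ and $\sqrt{\ }$. It is *elementary* if it may also use the *transcendental* operations $\exp$, $\ln$, $\arctan$, and $\sin$ and $\cos$ on $(-\pi/2,\pi/2)$. We write $\tau$ for the number of transcendental operations performed, and put $\mathcal T(X)=\infty$ if $X$ has no arithmetic generator.

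Any program over these operations unrolls into a tree, provided that random data affect its control flow and memory addresses only through comparisons. Our lower bounds apply to all such programs, even if set-up is free. As with Knuth and Yao, the upper bounds are trees and need not be finite programs.

## Basic properties of the dyadic entropy

Let $D^*(X)$ be the infimum of the entropies of all representations of the law of $X$ as a countable mixture of point masses and uniform laws on arbitrary intervals. Define $M(X)$ in the same way with point masses and monotone densities. The infimum of the empty set is $\infty$. Clearly $M\le D^*\le D$. For discrete $K$, the chain rule gives
$$D^*(X)\le H(K)+\sum_k\mathbb P\{K=k\}\,D^*(X\mid K=k), \tag{2}$$
and similarly for $M$.

Let $K$ be integer-valued. Comparing its law with the weights $1/(2k^2)$ and $1/(4(1+|k|)^2)$, we obtain
$$H(K)\le 2\,\mathbb E\log K+1\quad(\text{if }K\ge1),\qquad H(K)\le2\log(1+\mathbb E|K|)+2 . \tag{3}$$
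If $S$ is uniform on an interval and $z$ is complex, there is a real number $b$ such that
$$\mathbb E\big|\log|S-z|-b\big|\le C. \tag{4}$$
To see this, rescale the interval to $[0,1]$, and take $b=0$ if $|z|\le2$ and $b=\log|z|$ otherwise.

**LEMMA E1.** *Let $X$ have a density $f$ on $[0,1]$. Let $f_k$ be equal to $m(I)$ on each dyadic interval $I$ of length $2^{-k}$, and put $\Delta=\sum_{k\ge0}(1-\int f_k)$.*

A. *$D(X)\le2\Delta+1$. If $f$ is bounded, then $D(X)\ge\Delta-\log\sup f$.*

B. *If $f$ has total variation $V$, then $D(X)\le2\log V+7$.*

PROOF. If $\int f_k$ does not tend to one, then $D(X)=\Delta=\infty$. Otherwise pick $I$ with probability $p(I)$, and write $|I|=2^{-K}$. Then $\mathbb P\{K>k\}=1-\int f_k$, so $\mathbb EK=\Delta$. Comparison with the weights $2^{-k-1}$ gives $H(K)\le\Delta+1$. Given $K$, there are $2^K$ possible intervals, so $D(X)\le2\Delta+1$. The lower bound follows from $p(I)\le2^{-K}\sup f$. For B, note that $1-\int f_k\le\min(1,V2^{-k})$, so that $\Delta\le\log V+3$. $\square$

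By scaling, a density of total variation $V$ that vanishes outside an interval of length $L$ has
$$D^*\le2\log(LV)+7 . \tag{5}$$
In particular, $D^*\le11$ for a monotone density whose positive values are within a factor of two of each other, since then $LV\le4$.

The next two lemmas are proved in the appendix.

**LEMMA E2.** *For every $X$, $D(X)\le12D^*(X)+71$.*

**LEMMA E3.** *Let $X$ have a unimodal density with mode $a$, and put $K=\lfloor\log|X-a|\rfloor$. Then $H(K)-C\le D^*(X)\le H(K)+C$.*

## The composition method

Suppose that the law of $X$ is a mixture of uniform laws on $[a_i,b_i]$, $a_i\le b_i$, with positive weights $p_1\ge p_2\ge\cdots$. Put $P_i=p_1+\cdots+p_i$. Let $u\mapsto A_i+B_iu$ be the affine map that sends $P_{i-1}$ to $a_i$ and $P_i$ to $b_i$. The following algorithm generates $X$.

```
generate U uniform [0,1]
find i such that P_{i-1} ≤ U < P_i
return A_i + B_i U
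```

For the search we use the code of Shannon (1948), whose $i$-th word consists of the first $\lceil\log(1/p_i)\rceil$ binary digits of $P_{i-1}$. These words are prefix-free and lexicographically increasing. At a node of the code tree with two children, compare $U$ with $P_{j-1}$, where $j$ is the smallest index in the right subtree. This finds $i$ in at most $\lceil\log(1/p_i)\rceil$ comparisons. The expected time is therefore at most the entropy of the mixture plus four, and
$$\mathcal T(X)\le D^*(X)+4 . \tag{6}$$

## Straight-line programs

A *program* has real inputs $u_1,\dots,u_n$ and performs a fixed finite sequence of operations, without comparisons. Its *size* is $n$, plus the number of operations, plus the square of the number of transcendental operations. Its *domain* is the set of inputs for which all denominators are nonzero, all arguments of $\sqrt{\ }$ and $\ln$ are strictly positive, and all arguments of $\sin$ and $\cos$ lie in $(-\pi/2,\pi/2)$. The domain is open, and every computed value is real analytic on it. We can *impose* an inequality $a>b$ on the domain by appending the computation of $\sqrt{a-b}$.

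A *piece of size $t$* is a pair $(\Omega,g)$ of the following kind. The function $g$ is computed by a program of size at most $t$ with $n\ge1$ inputs, which imposes $0<u_i<1$ for all $i$. The set $\Omega$ is a union of connected components of the domain. Fixing all inputs but one turns a piece into another piece of size $t$.

For a piece, let $\rho(u)$ be the sum of $1/a^2$ over the following values $a$: all denominators, all arguments of $\sqrt{\ }$ and $\ln$, and $\pi^2/4-x^2$ for all arguments $x$ of $\sin$ and $\cos$. It is computed by a program of size at most $Ct$ with the same domain. Moreover,
$$\{u\in\Omega:\rho(u)\le r\}\ \text{ is compact for every } r. \tag{7}$$
Indeed, let a sequence in this set converge to $u$. By induction along the program, each operation is defined and continuous at $u$, because the values $a$ stay away from zero. So $u$ is in the domain, in which $\Omega$ is relatively closed.

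A solution of $k$ equations in $k$ unknowns is *nondegenerate* if the Jacobian determinant is nonzero there. We need the following theorem of Khovanskii (1991, section 1.4). Consider $k$ real polynomials of degrees $d_1,\dots,d_k$ in $x\in\mathbb R^k$, in $e$ functions $\exp\langle a_j,x\rangle$, and in $s$ pairs $\sin\langle b_j,x\rangle$, $\cos\langle b_j,x\rangle$. The number of their nondegenerate common zeros with all $|\langle b_j,x\rangle|<\pi/2$ is at most
$$d_1\cdots d_k\,\Big(\sum d_i+s+1\Big)^{s+e}\,2^{\,s+(s+e)(s+e-1)/2}. \tag{8}$$
For arithmetic programs we only use the case $s=e=0$, which is Bézout's bound.

**LEMMA P1.**

A. *If a program of size $t$ with $n$ inputs computes a map $\Phi$ into $\mathbb R^n$, then $\Phi(u)=y$ has at most $2^{Ct}$ nondegenerate solutions in the domain. For almost every $y$, it has at most $2^{Ct}$ solutions.*

B. *(Baur and Strassen, 1983.) If a program of size $t$ computes $g$, then a program of size at most $Ct$ with the same domain computes $g$ and $\nabla g$. If the first is arithmetic, so is the second.*

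C. *If $(\Omega,g)$ is a piece of size $t$, then $\Omega$ has at most $2^{Ct}$ components.*

PROOF. Introduce an unknown $v$ and an equation for each operation. For $a/b$, $\sqrt a$, $\ln a$ and $\arctan a$, use
$$vb=a,\qquad v^2=a,\qquad \exp v=a,\qquad \sin v=a\cos v .$$
For the other operations, equate $v$ with the result. At a point coming from the domain, the Jacobian matrix of these equations with respect to the new unknowns is triangular with nonzero diagonal. Hence a nondegenerate solution of $\Phi(u)=y$ lifts to a nondegenerate solution of the enlarged system. Apply (8) with $k\le t$, $d_i\le2$ and $s+e\le\sqrt t$. The second claim in A follows from Sard's theorem.

For B, compute the derivative of $g$ with respect to every intermediate value by the chain rule, going through the operations in reverse order. Each operation gives rise to a bounded number of new ones, all defined on the old domain. Only transcendental operations give rise to transcendental ones.

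For C, fix $y\in\mathbb R^n$. By (7), $\rho(u)-\langle y,u\rangle$ attains a minimum on each component, so each component contains a solution of $\nabla\rho=y$. Now use A and B. $\square$

**LEMMA P2.** *Let $(\Omega,g)$ be a piece of size $t$ with $\nabla g\neq0$ on $\Omega$, and let $A\subset\Omega$ be nonempty and compact. Put*
$$\psi(x)=\max\{1/\|\nabla g(u)\|:u\in A,\ g(u)=x\},$$
*with $\psi(x)=0$ for $x\notin g(A)$. Then $\int\psi\le2^{Ct}$.*

PROOF. Let $\delta=\min_A\|\nabla g\|^2$, and choose $\eta>0$ such that $\eta\rho\le\delta$ on $A$. For $u\in\Omega$ and $\lambda\in\mathbb R$, define
$$F(u)=\|\nabla g(u)\|^2+\eta\rho(u),\qquad\Psi(u,\lambda)=\nabla F(u)-\lambda\nabla g(u).$$
Two applications of lemma P1B show that each map $(u,\lambda)\mapsto(\Psi(u,\lambda),u_i)$ is computed by a program of size at most $Ct$. By Sard's theorem, lemma P1A and Fubini's theorem, almost every $y\in\mathbb R^n$ has two properties. The set $\Gamma=\{\Psi=y\}$ is a smooth one-dimensional manifold. And for each $i$ and almost every $s$, at most $2^{Ct}$ points of $\Gamma$ have $u_i=s$. Fix such a $y$ with $\|y\|\le\delta/\sqrt n$. The area formula gives
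$$\int_\Gamma\|du\|\le\sum_{i=1}^n\int_\Gamma|du_i|=\sum_{i=1}^n\int_0^1\#\{(u,\lambda)\in\Gamma:u_i=s\}\,ds\le n2^{Ct}.$$

Let $x\in g(A)$. By (7), $F(u)-\langle y,u\rangle$ attains its minimum over $\{u\in\Omega:g(u)=x\}$ at some point $\theta$. By Lagrange's rule, $(\theta,\lambda)\in\Gamma$ for some $\lambda$. Since $|\langle y,\cdot\rangle|\le\delta$ on the unit cube, every $u\in A$ with $g(u)=x$ satisfies
$$\|\nabla g(\theta)\|^2\le F(\theta)\le F(u)+2\delta\le\|\nabla g(u)\|^2+3\delta\le4\|\nabla g(u)\|^2 .$$
Thus $\psi(x)\le2/\|\nabla g(\theta)\|$. Using the area formula again,
$$\int\psi\le\int\sum_{(u,\lambda)\in\Gamma:\,g(u)=x}\frac2{\|\nabla g(u)\|}\,dx=2\int_\Gamma\frac{|dg|}{\|\nabla g\|}\le2\int_\Gamma\|du\|\le2n2^{Ct}.$$
As $n\le t$, the lemma follows. $\square$

## Reduction to one uniform random variable

In this section $(\Omega,g)$ is a piece of size $t$, the set $\Omega$ is connected and has volume $q>0$, and $g$ is not constant on $\Omega$. We let $X$ be the value of $g$ at a uniformly distributed point of $\Omega$.

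By analyticity, $\nabla g\ne0$ almost everywhere on $\Omega$. By Fubini's theorem, we can choose $\gamma_1,\dots,\gamma_n\in[1,2]$ such that the disjoint sets
$$\Omega_i=\{u\in\Omega:\ \partial_ig\neq0,\ \ \gamma_i|\partial_ig|>\gamma_k|\partial_kg|\text{ for all }k\ne i\}$$
cover almost all of $\Omega$. Their defining inequalities can be squared and imposed, so $(\Omega_i,g)$ is a piece of size $Ct$. On $\Omega_i$ we have $\|\nabla g\|\le2\sqrt n\,|\partial_ig|$.

A *segment* is a component of the intersection of $\Omega_i$ with a line parallel to the $i$-th axis. We identify it with an open subinterval of $(0,1)$. The restriction $G$ of $g$ to a segment is analytic, and $G'$ has no zero. The *profile* of the segment is the function
$$w(x)=1/|G'(G^{-1}(x))|$$
on the range of $G$, extended by zero. Its integral is the length of the segment.

**LEMMA L1.** *There is a number $N$, $2\le N\le2^{Ct}$, with the following properties.*

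A. *$X$ has density $f/q$, where $f=\int w\,\Lambda(dw)$ for a measure $\Lambda$ on the profiles with total mass at most $N$.*

B. *$\int\max(w_1,\dots,w_m)\le N$ for every finite collection of profiles.*

C. *Let a segment have restriction $G$ and profile $w$, and let $\tilde w$ be any profile. The function equal to $\min\big(1,\tilde w(G(s))/w(G(s))\big)$ on the segment, and to zero elsewhere, has total variation at most $N$.*

PROOF. By lemma P1C, a line parallel to the $i$-th axis meets $\Omega_i$ in at most $2^{Ct}$ segments. Index a segment by $i$, by the $n-1$ frozen coordinates, and by its rank along the line. Use Lebesgue measure for the coordinates and counting measure for the two indices. This defines $\Lambda$, and A follows from Fubini's theorem.

For B, shrink the $m$ segments to compact subsegments and call their union $A$. The profiles of the subsegments are at most $2\sqrt n\,\psi$, where $\psi$ is the function of lemma P2 for the piece obtained by imposing $\|\nabla g\|^2>0$. The bound of that lemma does not depend on $A$, so B follows by monotone convergence.

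For C, let $\tilde G$ be the restriction belonging to $\tilde w$. The ratio $R(s)=\tilde w(G(s))/w(G(s))$ is zero except on the open interval where $G(s)$ lies in the range of $\tilde G$. On that interval,
$$R(s)=\pm\,G'(s)/\tilde G'(r),\qquad r=\tilde G^{-1}(G(s)),$$
with a fixed sign. If $R(s)=y$ and $R'(s)\ne0$, then $(s,r)$ is a nondegenerate solution of
$$G(s)-\tilde G(r)=0,\qquad\pm\,G'(s)/\tilde G'(r)=y .$$
The left-hand sides are computed by a program of size at most $Ct$. By lemma P1A and Sard's theorem for $R$, almost every positive value is taken by $R$ at most $2^{Ct}$ times. The variation of $\min(1,R)$ on the interval equals $\int_0^1\#\{R=y\}\,dy\le2^{Ct}$. The two ends add at most 2. $\square$

Part A expresses the law of $X$ as a continuous mixture. The next lemma replaces it by a countable mixture of small entropy.

**LEMMA L2.** *The law of $X$ is a countable mixture, with entropy at most $C(t+\log(1/q))$, of laws of random variables $G(S)$. Here $G$ is the restriction of $g$ to a segment, and $S$ is uniform on a subinterval on which $G'$ is monotone. In particular, each $G(S)$ has a monotone density.*

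PROOF. We choose profiles greedily. Put $h_0=0$. Given $h_m$, let $\delta_m=\sup_w\int(w-h_m)_+$, pick a profile $w_{m+1}$ with $\int(w_{m+1}-h_m)_+\ge\delta_m/2$, and put $h_{m+1}=\max(h_m,w_{m+1})$. Lemma L1B gives $\sum_m\delta_m\le2N$. As $\delta_m$ is nonincreasing, $\delta_m\le2N/(m+1)$.

For $j\ge1$, define
$$f_j=\int\big(\min(w,h_j)-\min(w,h_{j-1})\big)\,\Lambda(dw),\qquad q_j=\int f_j .$$
Then $f-\sum_{j\le m}f_j=\int(w-h_m)_+\,\Lambda(dw)$, which has integral at most $2N^2/(m+1)$. So the law of $X$ is a mixture of the densities $f_j/q_j$, and the index $J$ of this mixture satisfies
$$\mathbb P\{J=j\}=\frac{q_j}q,\qquad\mathbb P\{J>m\}\le\frac{2N^2}{q(m+1)} .$$
Integrating the tail and using (3), we get
$$\mathbb E\log J\le\log(2N^2/q)+2,\qquad H(J)\le2\log(2N^2/q)+5 . \tag{9}$$

Fix $j$ with $q_j>0$, and let $G$ be the restriction belonging to $w_j$. We use the identity
$$\min(w,h_j)-\min(w,h_{j-1})=\Big(\min(w,w_j)-\max_{k<j}\min(w_k,w_j)\Big)_+ ,$$
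in which an empty maximum is zero. It shows that $f_j$ vanishes outside the range of $G$. Write $\kappa_w(s)=\min\big(1,w(G(s))/w_j(G(s))\big)$ on the segment of $G$, and $\kappa_w=0$ elsewhere. After the substitution $x=G(s)$, we see that $f_j/q_j$ is the density of $G(S)$, where $S$ has density
$$\frac1{q_j}\int\Big(\kappa_w-\max_{k<j}\kappa_{w_k}\Big)_+\Lambda(dw).$$
By lemma L1C, the integrand has total variation at most $jN$. So this density has total variation at most $jN^2/q_j$. By lemma E1B, it is a mixture of uniform laws with entropy at most $2\log(jN^2/q_j)+7$. The intervals lie in the segment, endpoints aside, because the density vanishes elsewhere.

Since $\mathbb E\log(1/q_J)=H(J)+\log(1/q)$, the two stages together have entropy at most
$$3H(J)+2\,\mathbb E\log J+4\log N+2\log(1/q)+7 .$$
By (9), this is at most $C(t+\log(1/q))$.

It remains to make $G'$ monotone. If $G''$ is not identically zero on the segment, its zeros are isolated. Imposing $(G'')^2>0$ and using lemma P1, we see that they cut the segment into at most $2^{Ct}$ intervals. Conditioning on the interval that contains $S$ adds at most $Ct$ to the entropy. $\square$

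A monotone density can have large dyadic entropy, because its values may be spread over many orders of magnitude. For arithmetic programs this spread is limited.

**LEMMA L3.** *If $g$ is computed by an arithmetic program, then each $G(S)$ in lemma L2 has $D^*(G(S))\le Ct$.*

PROOF. Let $K=\lfloor\log|G'(S)|\rfloor$. Given $K$, the density of $G(S)$ is monotone and varies by at most a factor of two. By (2) and (5), $D^*(G(S))\le H(K)+11$. It suffices to bound $H(K)$.

The value $y=G'(s)$ is one of the results $v_1(s),\dots,v_k(s)$ of an arithmetic program with $1\le k\le Ct$ operations. The arc $(s,v_1(s),\dots,v_k(s))$ satisfies the $k$ equations of degree at most two in the proof of lemma P1, and their Jacobian matrix has rank $k$ along it. So the arc lies in a one-dimensional irreducible component of their complex zero set. By Bézout's inequality, that component has degree at most $d=2^k$, and linear projection does not increase the degree (Bürgisser, Clausen and Shokrollahi, 1997, chapter 8). Projecting to the $(s,y)$ plane, we get
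$$\sum_{i=0}^da_i(s)\,G'(s)^i=0$$
for complex polynomials $a_i$ of degree at most $d$, not all zero. Discard those that are zero. Factoring the others and using (4), we find constants $b_i$ with
$$\mathbb E\big|\log|a_i(S)|-b_i\big|\le Cd .$$

Almost surely, no term of the sum vanishes at $s=S$. Let $j$ and $l$ be the random indices of the largest and second largest terms in modulus, with ties broken by index. As the sum is zero, the ratio of these two moduli lies in $[1,d]$. Therefore
$$\left|\log|G'(S)|-\frac{\log|a_l(S)|-\log|a_j(S)|}{j-l}\right|\le\log d .$$
The random variable $K'=\lfloor(b_l-b_j)/(j-l)\rfloor$ takes at most $(d+1)^2$ values, and
$$\mathbb E|K-K'|\le1+\log d+\sum_i\mathbb E\big|\log|a_i(S)|-b_i\big|\le Cd^2 .$$
By (3), $H(K)\le H(K')+H(K-K')\le C\log d\le Ct$. $\square$

## Complexity

**THEOREM C1.** *There is a universal $c>0$ such that, for every real random variable $X$,*
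$$c\,D^*(X)\le\mathcal T(X)\le D^*(X)+4\qquad\text{and}\qquad c\,D(X)-1\le\mathcal T(X)\le D(X)+4 .$$
*In particular, $X$ has an arithmetic generator with finite expected time if and only if $D(X)<\infty$.*

PROOF. By (6) and lemma E2, it is enough to prove $D^*(X)\le C\,\mathbb ET$ for every arithmetic generator of $X$. With the next section in mind, we start from an elementary generator with $\mathbb E\{T+\tau^2\}<\infty$.

The *history* of a run consists of its path, the sign ($-$, $0$ or $+$) of the difference at each comparison, and the sign of the argument of each square root. Histories form a prefix-free set in a ternary tree. By Kraft's inequality, the history has entropy at most $(\log3)\,\mathbb ET$.

Fix a history of positive probability. It determines $T$, $\tau$ and the number $n$ of uniform random numbers drawn. If $n=0$, the output is constant. Otherwise we form a program whose inputs are these $n$ numbers. Impose $0<u_i<1$ and copy the operations on the path, replacing each square root whose argument has sign $0$ by the constant $0$. Impose also the strict inequalities found at the comparisons. This program has size at most $C(T+\tau^2)$.

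An input in the open unit cube produces the history exactly when it lies in the domain and finitely many analytic functions vanish there. These functions are the differences and the arguments that have sign $0$. On each component of the domain, they either all vanish identically or have a common zero set of measure zero. Up to a null set, the inputs that produce the history thus form a union of components. By lemma P1C, there are at most $2^{C(T+\tau^2)}$ of them.

Let $K$ record the history and the component. Then
$$H(K)\le C\,\mathbb E\{T+\tau^2\}.$$
Given $K=k$, the input is uniform on a connected set of volume $q_k=\mathbb P\{K=k\}$. Either the output is constant on that set, or lemma L2 applies. So the law of $X$ is a countable mixture of point masses and laws of random variables $G(S)$, with entropy at most
$$H(K)+C\,\mathbb E\{T+\tau^2+\log(1/q_K)\}\le C\,\mathbb E\{T+\tau^2\}. \tag{10}$$
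Here we used $\mathbb E\log(1/q_K)=H(K)$. If the generator is arithmetic, then $\tau=0$, and lemma L3 gives $D^*(G(S))\le CT$, where $T$ is the time of the corresponding history. By (2) and (10), $D^*(X)\le C\,\mathbb ET$. $\square$

REMARK: LOWER DARBOUX SUMS. If $X$ has a density $f\le2$ on $[0,1]$, then theorem C1 and lemma E1 give
$$\mathcal T(X)\asymp\sum_{k\ge0}\Big(1-\int f_k\Big).$$
The optimal expected time is thus of the order of the sum of the errors of the dyadic lower Darboux sums.

REMARK: A HARD CONTINUOUS DENSITY. On $[0,1]$, let
$$f(x)=1+\sum_{j\ge1}2^{-j-1}\cos(2\pi n_jx),\qquad n_j=2^{4^j}. \tag{11}$$
This density is continuous and lies between $1/2$ and $3/2$. Since $\int f_k\to1$, the composition method generates it in finite time with probability one. For $k\le4^j$, the step function $f_k$ is orthogonal to $\cos(2\pi n_jx)$, so
$$\int(f-f_k)\ge\int(f-f_k)\cos(2\pi n_jx)\,dx=2^{-j-2}.$$
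Hence $\Delta\ge4^j2^{-j-2}$ for every $j$, and every arithmetic generator for (11) has infinite expected time.

REMARK: TRUNCATION. Unit-cost truncation has to be excluded, because $\lfloor NU\rfloor$ has entropy $\log N$. The theorem does apply if the truncation of a number in $[0,N)$ is charged $\lceil\log N\rceil$ comparisons.

## Refinement: Transcendental functions

For small $\beta$, the random variable $U^{1/\beta}=\exp((\ln U)/\beta)$ takes four steps, while its dyadic entropy is of order $\log(1/\beta)$ by lemmas E2 and E3. So (1) fails for elementary generators. The next theorem shows that, unless many transcendental operations are performed, such a gain is only possible when the values of the density are widely spread.

**THEOREM C2.** *Every elementary generator for $X$ satisfies*
$$M(X)\le C\,\mathbb E\{T+\tau^2\}.$$
*If $X$ has a density $f$, then also*
$$D(X)\le C\Big(1+\mathbb E\{T+\tau^2\}+H\big(\lfloor\log f(X)\rfloor\big)\Big).$$

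PROOF. The first inequality follows from (10). For the second, we may assume that the right-hand side is finite. By (10), $f=\sum q_if_i$ for monotone densities $f_i$, and the index $I$ of this mixture has $H(I)\le C\,\mathbb E\{T+\tau^2\}$. Put $K=\lfloor\log f_I(X)\rfloor$ and $K_0=\lfloor\log f(X)\rfloor$. Conditioning on $(I,K)$, we get $D^*(X)\le H(I)+H(K)+11$ from (2) and (5). Next,
$$|\log f_I(X)-\log f(X)|\le\log\frac1{q_I}+\log\frac{f(X)}{q_If_I(X)} .$$
The two terms on the right have means $H(I)$ and $H(I\mid X)\le H(I)$. So $\mathbb E|K-K_0|\le2H(I)+1$, and (3) gives
$$H(K)\le H(K_0)+2\log(2+2H(I))+2 .$$
Lemma E2 completes the proof. $\square$

For example, every elementary generator for the density (11) has $\mathbb E\{T^2\}=\infty$.

## Perpetuities

Write $Z=Y-1$, so that $Z\stackrel{\mathcal L}{=}WY$ with $W$ and $Y$ independent. We begin with the monotone perpetuities of Devroye (2001), in the case $W\le1$.

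**THEOREM V1.** *If $W$ has a nonincreasing density on $[0,1]$, then*
$$\mathcal T(Z)\asymp\mathcal T(W)\asymp H(\lfloor\log W\rfloor).$$

PROOF. Both $W$ and $Z=WY$ have nonincreasing densities on $(0,\infty)$. Since $\mathbb EW\le1/2$, we have $\mathbb E\log Y\le\log\mathbb EY\le1$. Thus $\lfloor\log Z\rfloor-\lfloor\log W\rfloor$ is a nonnegative integer with mean at most 2, and by (3) it has entropy at most $C$. So each of $H(\lfloor\log Z\rfloor)$ and $H(\lfloor\log W\rfloor)$ is at most the other plus $C$. Apply lemma E3 and theorem C1. $\square$

Take $W=2^{-K}U$, where $K$ is a nonnegative integer of infinite entropy, independent of $U$. This gives a monotone perpetuity for which no arithmetic generator has finite expected time.

**THEOREM V2.** *For the Vervaat perpetuity with parameter $\beta>0$,*
$$c\log(2+1/\beta)\le\mathcal T(Z)\le C\log(2+1/\beta).$$
*Thus no family of arithmetic generators is uniformly fast as $\beta\downarrow0$, even with free set-up.*

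PROOF. Clearly $\mathcal T(Z)\ge1$. For $\beta\le1$, theorem V1 applies. The random variable $-\lfloor\log W\rfloor$ is geometric with success probability $1-2^{-\beta}$, and its entropy is within $C$ of $\log(1/\beta)$.

Let $\beta\ge1$. By Vervaat (1979), $Z$ has characteristic function
$$\phi(s)=\exp\Big(\beta\int_0^1\frac{e^{isx}-1}x\,dx\Big).$$
So $Z$ has variance $\beta/2$ and is self-decomposable. Self-decomposable laws are unimodal (Yamazato, 1978), and a mode $a$ of a unimodal law is within $\sqrt3$ standard deviations of the mean (Johnson and Rogers, 1951). Hence $\mathbb E|Z-a|\le C\sqrt\beta$.

The density of $Z$ is at most $C/\sqrt\beta$. For $1\le\beta\le2$, this holds because the density of $W$ is at most 2 and $Y\ge1$. For $\beta\ge2$, it follows by Fourier inversion. Indeed, $-\beta^{-1}\ln|\phi(s)|=\int_0^s(1-\cos x)x^{-1}dx$ is at least $s^2/5$ on $[0,1]$ by Taylor's formula, and at least $\ln s$ on $[1,\infty)$ (see Devroye, 2001).

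The bounds on the mean and the density give $\mathbb E\big|\log(|Z-a|/\sqrt\beta)\big|\le C$. By (3), $H(\lfloor\log|Z-a|\rfloor)\le C$. Now apply lemma E3 and (6). $\square$

**THEOREM V3.** *Let $W\ge0$ have mean less than one, and assume that its law is not purely atomic. If $W$ has an arithmetic generator with finite expected time, then so does $Z$.*

PROOF. By theorem C1, the law of $W$ is a mixture of point masses and uniform laws with finite entropy. One of its terms is uniform on an interval $[a,b]$ with $0\le a<b$. Split off half of that term. Then $W$ is distributed as a uniform $[a,b]$ random variable $W^*$ with some probability $p\in(0,1)$, and otherwise as a random variable $W'$ with $D^*(W')<\infty$.

Take $W^*$ independent of $Y$. The integer $K=\lfloor\log Y\rfloor\ge0$ has finite mean, and so finite entropy. Given $K=k$, the density of $W^*Y$ is an average of uniform densities of height at most $2^{-k}/(b-a)$, all supported in $[0,b2^{k+1}]$. So (5) applies with $LV\le4b/(b-a)$, and (2) gives $D^*(W^*Y)<\infty$. By (6), both $W'$ and $W^*Y$ can be generated in finite expected time. Consider the following algorithm.

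```
generate N geometric (p) on {1,2,...} by repeated comparisons
generate Z distributed as W*Y
repeat N-1 times:  generate W'
                   Z ← W'(1+Z)
return Z
```

Its expected time is finite. To see that it is correct, let $N$ be the first index at which $W_i$ is drawn from the uniform term, and condition the series for $Z$ on $N$. $\square$

REMARK: NO UNIFORM BOUND. In theorem V3, $\mathcal T(Z)$ cannot be bounded in terms of $\mathcal T(W)$, even when $1/8\le W\le1/3$. Let $W=B+\epsilon U$, where $B$ is uniform on $\{1/8,1/4\}$ and independent of $U$, and $\epsilon=8^{-k-2}$ for an integer $k\ge1$. Then $\mathcal T(W)\le5$. Replacing $\epsilon$ by zero changes $Z$ by at most $2\epsilon$. With $\epsilon=0$, two sequences of $B$'s that differ in one of the first $k$ places give values at least $8^{-k}/2$ apart. So the support of $Z$ splits into $2^k$ disjoint compact sets of equal probability. Each term of a mixture of monotone densities lives on one of them, and therefore $M(Z)\ge k$. By theorem C2, even an elementary generator has $\mathbb E\{T+\tau^2\}\ge ck$.

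## Extensions

The square in theorem C2 comes only from (8). We do not know whether $\tau^2$ can be replaced by $\tau$. We have not tried to optimize the constant in (1), and we have not considered the cost per variate when many variates are generated together.

Theorem C1 is a statement about the line. If $U_1,U_2$ are independent and uniform, the vector $(U_1,U_1^2+\epsilon U_2)$ takes five steps. Yet every convex subset of its support has probability $O(\sqrt\epsilon)$, so any mixture of uniform laws on boxes that represents it has entropy at least $\frac12\log(1/\epsilon)-C$. A theorem for random vectors would therefore need a different notion of entropy.

## Appendix

PROOF OF LEMMA E2. Take a mixture of finite entropy with weights $q_1\ge q_2\ge\cdots$ on intervals or points $J_1,J_2,\dots$, and let $K$ be its index. Let $f$ be the density of the absolutely continuous part, and let $s_N$ be the step function contributed by the nondegenerate intervals among $J_1,\dots,J_N$. Then $s_N\uparrow f$ almost everywhere.

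For $v>0$, let $\mathcal D_v$ be the set of dyadic intervals with $m(\hat I)\le v<m(I)$. These are the maximal dyadic intervals with $m(I)>v$, so they are disjoint. Since $s_N\uparrow f$, they partition $\{f>v\}$ up to a null set. Also
$$p(I)=\int_0^\infty|I|\,\mathbb 1_{[I\in\mathcal D_v]}\,dv .$$
Hence the weights of the intervals sum to $\int f$, and all the weights together sum to one.

Fix $N$. Let $\mathcal J$ be the family of nondegenerate closed intervals whose endpoints are among those of $J_1,\dots,J_N$. It has at most $2N^2$ members. Call a dyadic interval $I$ *typical* if it meets some $J\in\mathcal J$ with $|J|/(2N)\le|I|\le2N|J|$. At most $|J|/\ell+2$ dyadic intervals of length $\ell$ meet $J$. Summing over the admissible lengths gives at most $4N+4\log N+6\le10N$ intervals for each $J$. So there are at most $20N^3$ typical intervals.

Up to finitely many points, $L_v=\{s_N>v\}$ is a union of at most $N$ disjoint members of $\mathcal J$, which we call its parts. Let $I\in\mathcal D_v$ be atypical. There are two cases.

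In the first case, $I$ meets a part $J$ with $|J|>2N|I|$. Since $m(\hat I)\le v$, the interval $\hat I$ is not contained in $J$, and so it contains an endpoint of $J$. All of $I$ is then within distance $|J|/N$ of that endpoint. The total length of such intervals $I$ is at most $4|L_v|/N$.

In the second case, every part that meets $I$ has length less than $|I|/(2N)$. Then at least half of $I$ lies outside $L_v$. The total length of such intervals is at most $2(|\{f>v\}|-|L_v|)$.

Integrating over $v$, we find that the atypical intervals have total weight at most $4/N+2\int(f-s_N)$. The atoms that are not among $J_1,\dots,J_N$ have total weight at most $\mathbb P\{K>N\}-\int(f-s_N)$. Rank the dyadic intervals and atoms by decreasing weight, and let $R$ be the rank of an item picked according to $p$. We have shown that
$$\mathbb P\{R>21N^3\}\le4/N+2\,\mathbb P\{K>N\}.$$
Taking $N=2^j$,
$$\mathbb E\log R\le5+3\sum_{j\ge0}\mathbb P\{\log R>5+3j\}\le35+6\,\mathbb E\log K .$$
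Since $q_i\le1/i$, we have $\mathbb E\log K\le H(K)$. By (3), $D(X)=H(R)\le12H(K)+71$. $\square$

PROOF OF LEMMA E3. If $S$ is uniform on an interval, then (3) and (4) give $H(\lfloor\log|S-a|\rfloor)\le C$. Conditioning on the index of any mixture of uniform laws yields $H(K)\le D^*(X)+C$.

For the other direction, condition on the sign of $X-a$. This costs at most one bit, and does not increase the entropy of $K$ on average. So we may assume that $a=0$ and that $X$ has a nonincreasing density $f$ on $(0,\infty)$. Let $p_k=\mathbb P\{K=k\}$. Given $K=k$, the density lives on an interval of length $L=2^k$ and has total variation $V\le2f(2^k)/p_k$. As $2^{k-1}f(2^k)\le p_{k-1}$, we get $LV\le4p_{k-1}/p_k$. By Jensen's inequality, $\mathbb E\log(4p_{K-1}/p_K)\le2$. Now (2) and (5) give $D^*(X)\le H(K)+11$. $\square$
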